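\documentclass[pre,a4paper,nofootinbib,amssymb,amsmath]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cO}{\mathcal O}

\begin{document}

\title{All the attractors of an inhibitory integrate-and-fire network with narrow pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The long-time dynamics of $N$ identical leaky integrate-and-fire neurons, globally coupled by
inhibitory $\alpha$-pulses, is studied as a function of the ratio $r$ of the interspike interval
to the pulse--width $1/\alpha$. Above a value $r_0$, which depends on the input current and on the
coupling but not on $N$, we prove that: (i) each cyclic sequence of cluster sizes is realized by
exactly one attracting periodic orbit, so that there are about $2^N/N$ attractors not related by
symmetry; (ii) almost every orbit converges exponentially to one of them; (iii) from uniformly
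random potentials and zero field, the splay state is reached with probability
$\exp(-{\rm const}\,N^3/\alpha^2)$, in the sense of upper and lower bounds. The global behaviour of
$\delta$-pulses is thus recovered at $\alpha\sim N^{3/2}$, far beyond the scale $\alpha\sim N$ of
linear stability. Finally, for large $N$ and inhibition below an explicit bound, the threshold for
the coexistence of all cluster states is exactly $r_*=3.3509\ldots$, whatever the current and the
coupling.
\end{abstract}

\maketitle

\section{Introduction}

What a neural network can store, and how it reacts to a stimulus, depends on its attractors and on
their basins. These are rarely known, even when the neurons are identical, globally coupled and free
of noise. One usually selects a solution with a high symmetry and computes its Floquet spectrum. The
standard example is the splay state, in which the neurons fire in turn at equal intervals. Such an
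analysis does not tell which other regimes exist, or whether the selected one is ever reached.

For leaky integrate-and-fire (LIF) neurons coupled by $\alpha$-pulses, mean--field theory predicts
that inhibition destabilizes the splay state \cite{abbott}. Zillmer, Livi, Politi and Torcini
\cite{zlpt} discovered that this conclusion changes when the pulse--width is scaled as $1/N$. They
identified the ratio $r$ of the interspike interval to the pulse--width as the control parameter, and
found a stable inhibitory splay state above a critical value of $r$. The linear theory has since been
extended to other force fields and pulse shapes \cite{calamai,olmi12,olmi14}.

Less is known away from the splay state. Global convergence theorems exist for instantaneous pulses,
both in finite networks \cite{ms,mauroy} and in the continuum limit \cite{mauroy2,carrillo}. With a
finite rise time, two inhibitory neurons can already be bistable \cite{vae}. Larger inhibitory
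populations split into clusters \cite{golomb,ernst}, and van Vreeswijk \cite{vvres} observed, in the
model considered here, that the number of clusters is variable and grows with the speed of the
synapses. The linear stability of a prescribed cluster state can be analysed by established methods
\cite{golomb,bc,yoshioka,luecken}. To our knowledge, however, the attractors of this model have not
been classified for general $N$, nor has convergence to them been proved.

In this paper we solve both problems in the scaling regime of Ref.~\cite{zlpt}, for all $r$ above a
constant $r_0$ that depends only on the current and on the coupling. For every $N$, each way of
cutting the firing cycle into clusters gives exactly one attractor, and almost every orbit converges
to one of these. The splay state is one attractor among about $2^N/N$.

A second result concerns the order of the thermodynamic and zero pulse--width limits. At fixed
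$r\ge r_0$, the probability of reaching the splay state from uniformly random potentials is
exponentially small in $N$. It tends to zero for $\alpha\ll N^{3/2}$ and to one for
$\alpha\gg N^{3/2}$. This crossover leaves no trace in the Floquet spectrum.

We also determine where the full set of attractors appears. If $r>r_*=3.3509\ldots$, the network is
large and the inhibition is below an explicit bound, then every cluster pattern is realized by an
attractor. If $r<r_*$, only an exponentially small fraction of the patterns is realized at all. We do
not prove global convergence between $r_*$ and $r_0$.

The mechanism can be understood heuristically. An $\alpha$-pulse starts from zero, so a neuron that
follows another one with a small lag $\tau$ receives from it a charge of about $(\alpha\tau)^2/2N$
before firing. The lag grows only if this exceeds the average charge delivered in the same time,
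which is of order $\tau$. Hence lags smaller than about $N/\alpha^2$ close, while larger ones open.
Each of the $N$ gaps is a bistable element, and a random gap closes with probability of order
$N^2/\alpha^2$. The work consists in showing that the interaction among these elements, through the
tails of the pulses and through the common period, produces nothing else, however large $N$ is.

In Sec.~II we define the model, reduce it to a map for the gaps and state the results. In Sec.~III we
study cluster states at finite pulse--width and derive the threshold $r_*$. Sec.~IV, which can be read
independently of Sec.~III, deals with the global dynamics for vanishing pulse--width. Open questions
are collected in Sec.~V.

\section{The model}

The potentials of $N\ge2$ neurons and the common field $E$ obey
\begin{equation}
\dot x_i=a-x_i-GE,\qquad \dot E=\alpha(Q-E),\qquad \dot Q=-\alpha Q ,
\end{equation}
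with $a>1$ and $G>0$. When $x_i$ reaches 1 it is reset to 0, and $Q$ is increased by
$\beta:=\alpha/N$. Each spike thus adds the pulse $\alpha^2te^{-\alpha t}/N$ to the field. This is the
model of Ref.~\cite{zlpt} with $g=-G$ and a rescaled $Q$. The phase space is
$(-\infty,1)^N\times[0,\infty)^2$, and we always assume $\alpha\ge3$. We set
\[
A=a-1,\qquad p(s)=se^{-s},\qquad \Pi(s)=\int_0^sp=1-(1+s)e^{-s},\qquad \Phi(t)=A-\frac1{e^t-1}.
\]
The function $\Phi$ is increasing and vanishes at the uncoupled period $T_0=\ln(a/A)$. The
mean--field period $T$ is the unique solution of $\Phi(T)=G/T$, and $r:=\beta T$. The letters $c,C$
denote positive constants, which may change from line to line. Unless stated otherwise they depend
only on $a$ and $G$, as do the constants implied by $\cO(\cdot)$.

\subsection{Event-driven map}

Spiking never stops, and each neuron needs a time at least $T_0$ from reset to threshold. Between
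spikes, differences of potentials decay as $e^{-t}$. As long as the spread of the potentials exceeds
1, a reset does not increase it. After a finite time the spread is therefore at most 1, and it remains
so. From then on a neuron that has just been reset is the lowest one, and the neurons fire in a fixed
cyclic order.

Let $t_0\le t_1\le\dots$ be the spike times. Simultaneous spikes are processed one at a time, and
$t_n^\mp$ refers to the instant just before or after spike $n$. Let $y_n$ be the distance from
threshold, at time $t_n$, of the neuron that emits spike $n+1$. We call $y_n$ a gap and define
\[
\tau_n=t_{n+1}-t_n,\quad u_n=\alpha\tau_n,\quad T_n=t_{n+N}-t_n,\quad \sigma_n=e^{t_n},\quad
Y_n=\sigma_ny_n,\quad F_n=\int_0^{\tau_n}e^tE(t_n+t)\,dt .
\]
(The symbols $T_0$ and $T_{\max}$ are reserved for the bounds on $T_n$.) The interval $\tau_n$ is the
smallest nonnegative solution of
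\begin{equation}\label{eq:y}
y_n=A(e^{\tau_n}-1)-GF_n .
\end{equation}
At time $t_n^+$ the potentials divide $[0,1]$ into segments of lengths
$Y_n/\sigma_n,\dots,Y_{n+N-1}/\sigma_n$. Hence
\begin{equation}\label{eq:Y}
\sigma_n=Y_n+\dots+Y_{n+N-1},\qquad
Y_{n+N}=Y_n+\sigma_{n+1}-\sigma_n=\frac{aY_n+GF_n\sigma_n}{A}.
\end{equation}
A zero gap stays zero. For a positive gap, let $\bar E_n=F_n/(e^{\tau_n}-1)$ be the weighted mean of
the field over the interval. Then
\begin{equation}\label{eq:rep}
y_n=(e^{\tau_n}-1)(A-G\bar E_n),\qquad Y_{n+N}=Y_n\left(1+\frac1{A-G\bar E_n}\right).
\end{equation}
This is the event-driven map of Ref.~\cite{zlpt}, written for the gaps. Its state consists of the $N$
segment lengths and of $(E,Q)(t_n^-)$. Convergence and stability always refer to this map.

We need a bound on the duration of a cycle. Put $q=\alpha/(\alpha-1)$ and $R=(qE+q^2Q)/\alpha$, so that
\begin{equation}\label{eq:R}
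F_n=R(t_n^+)-e^{\tau_n}R(t_{n+1}^-).
\end{equation}
A spike of age $s/\alpha$ contributes $\beta p(s)$ to $E$ and $(q^2+qs)e^{-s}/N$ to $R$. At most $N$
spikes occur in a time shorter than $T_0$, so $R\le C$ once the initial field has decayed. The sum of
$N$ consecutive gaps $y_n$ is at most 1. Summing Eqs.~(\ref{eq:y}) and (\ref{eq:R}) over a cycle, we
obtain
\begin{equation}\label{eq:T}
T_0\le T_n\le T_{\max}(a,G).
\end{equation}
If the initial potentials lie in $[0,1]$ and $E+Q\le1$, the cyclic order and Eq.~(\ref{eq:T}) hold from
the first spike. Otherwise we discard a finite transient.

\subsection{Locked states and main results}

A \emph{locked state} is a periodic orbit in which each neuron fires once per period. Neurons that
fire together form a \emph{cluster}. The list $(M_1,\dots,M_K)$ of cluster sizes in firing order, up to
cyclic rotation, is the \emph{necklace} of the state. We identify states that differ by a time shift or
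a relabelling of the neurons. With $\varphi$ denoting Euler's function, the number of necklaces is
\[
\frac1N\sum_{d|N}\varphi(d)\,2^{N/d}-1\ \sim\ \frac{2^N}{N}.
\]
``Attracting'' means asymptotically stable.

\begin{theorem}\label{th:global}
For every $a>1$ and $G>0$ there is $r_0$ such that, for all $N\ge2$ and $r\ge r_0$:
\begin{enumerate}
\item[(i)] every necklace is realized by exactly one attracting locked state, and for the necklace
$(1,\dots,1)$ this is the splay state;
\item[(ii)] Lebesgue-almost every orbit converges exponentially to one of these states, at a rate
bounded below independently of $N$ and $\alpha$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:basin}
Let $r\ge r_0$. Let the initial potentials be independent and uniform in $[0,1)$, with $E=Q=0$. The
probability $P$ of converging to the splay state satisfies
\[
e^{-CN^3/\alpha^2}\le P\le Ce^{-cN^3/\alpha^2}.
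\]
\end{theorem}

The function $u/\Pi(u)$ has its minimum at the positive root $u_*=1.79328\ldots$ of $e^u=1+u+u^2$. We
denote the minimum by
\[
r_*=e^{u_*}/u_*=3.3509\ldots
\]

\begin{theorem}\label{th:thr}
\begin{enumerate}
\item[(i)] Let $0<G\le0.8\,(a-1)T$ and $r_1>r_*$. There is $\alpha_0(a,G,r_1)$ such that, for
$\alpha\ge\alpha_0$ and every $N$, each necklace with $rM_j\ge r_1$ for all $j$ is realized by an
attracting locked state. In particular, for fixed $r>r_*$ and large $N$ this holds for all necklaces.
\item[(ii)] Let $G>0$ be arbitrary and fix $0<r<r_*$. There is $b<2$ such that, for large $N$, at most
$b^N$ necklaces are realized by locked states, stable or not.
\end{enumerate}
\end{theorem}

\section{Finite pulse--width}

In this section the index $j\in\mathbb Z$ counts cluster firings, and $t_j,\tau_j,u_j,F_j$ refer to
the intervals between them. A locked state of period $\Theta$ has $t_{j+K}=t_j+\Theta$. By
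Eq.~(\ref{eq:rep}), the mean inhibition is the same in all intervals:
\[
G\bar E_j=I:=\Phi(\Theta)\in(0,A).
\]
We rescale the field as $(\cE,\cQ)=(G/I)(E,Q)$, and write $\cE_j,\cQ_j$ for its values at $t_j^-$.
Cluster $j$ adds $m_j=G\beta M_j/I$ to $\cQ$. At time $t_j+s/\alpha$ the field is
$\cE(s)=[\cE_j+(\cQ_j+m_j)s]e^{-s}$, and the locking conditions read
\begin{equation}\label{eq:h}
h_j(u_j)=0,\quad h_j(u):=\int_0^ue^{s/\alpha}[1-\cE(s)]\,ds,\qquad
\cE_{j+1}=\cE(u_j),\quad \cQ_{j+1}=(\cQ_j+m_j)e^{-u_j}.
\end{equation}
Conversely, a periodic solution of Eq.~(\ref{eq:h}) with $I=\Phi(\Theta)$ solves
Eqs.~(\ref{eq:y}) and (\ref{eq:Y}) with $y_j=(e^{\tau_j}-1)/(e^\Theta-1)$. It is a locked state if no
neuron reaches threshold prematurely, that is, if the weighted mean of $\cE$ over each final segment
$[s,u_j]$ is less than $A/I$.

Equation~(\ref{eq:h}) gives $\int_0^{u_j}\cE\le u_je^{u_j/\alpha}$. Since
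$\cE(s)\ge\cE_{j+1}(s/u_j)e^{u_j-s}$, it follows that
\begin{equation}\label{eq:fplus}
u_j\cQ_{j+1}\le\cE_{j+1}\le e^{u_j/\alpha}f_+(u_j),\qquad f_+(u):=\frac{u^2}{e^u-1-u}.
\end{equation}
Here $f_+(u_*)=1$. The function $1/f_+=\int_0^1(1-v)e^{uv}dv$ has logarithmic derivative at least
$1/3$, so $e^{u/\alpha}f_+(u)$ is decreasing; it tends to zero as $u\to\infty$.

The next four subsections prove Theorem~\ref{th:thr}(i). In them $\alpha$ is large, and the constants
may also depend on $r_1$.

\subsection{Construction of the cluster states}

Choose $I_2>G/T$ so close to $G/T$ that $I_2\le0.805A$ and $r_2:=r_1G/(TI_2)>r_*$. For $0<I\le I_2$
we have $m_j\ge r_2$. Let $(\cE_j,\cQ_j)\in[0,1]^2$. Then
\begin{equation}\label{eq:hb}
h_j(u)\le ue^{u/\alpha}-r_2\Pi(u),
\end{equation}
so $h_j<0$ on $[u_*,u_*+c]$. Since $\cE(s)$ decreases for $s\ge1$, the function $h_j$ has exactly one
zero beyond $u_*$. We take it as $u_j$. It is simple, $u_j\ge u_*+c$, and by Eq.~(\ref{eq:fplus})
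\begin{equation}\label{eq:b}
\cE_{j+1}\le1-c,\qquad \cQ_{j+1}\le\cE_{j+1}/u_* .
\end{equation}
After $K$ steps we obtain $(\cE_K,\cQ_K)\in[0,1]^2$ and $\Theta=\sum_j\tau_j$, as continuous functions of
$(\cE_0,\cQ_0,I)$.

By Eq.~(\ref{eq:R}), $I\Theta\le G\sum_jF_j\le G+\cO(1/\alpha)$. For $I=I_2$ this gives $\Theta<T$, and so
$\Phi(\Theta)<I$. On the other hand,
\begin{equation}\label{eq:um}
\alpha(e^{\tau_j}-1)\ge\Pi(u_*)\,m_j .
\end{equation}
Thus $e^\Theta-1\ge cG/I$, and $\Phi(\Theta)>I$ when $I$ equals a small constant $I_1$. By the
Poincar\'e--Miranda theorem, the map $(\cE_K-\cE_0,\ \cQ_K-\cQ_0,\ \Phi(\Theta)-I)$ has a zero in
$[0,1]^2\times[I_1,I_2]$. This is a periodic solution of Eq.~(\ref{eq:h}). It has $T_0<\Theta\le C$ and,
by Eq.~(\ref{eq:um}), $u_j\ge cm_j$.

It remains to exclude premature spikes. The mean of $\cE$ over $[s,u_j]$ is
$1+h_j(s)/\int_s^{u_j}e^{s'/\alpha}ds'$, which is at most 1 for $s\ge u_*$. The function
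$H(s)=s-r_*\Pi(s)$ vanishes at $u_*$ and has $H'\ge1-r_*/e$. For $s<u_*$, Eq.~(\ref{eq:hb}) therefore gives
\[
h_j(s)\le e^{u_*/\alpha}H(s)\le e^{u_*/\alpha}(r_*/e-1)(u_*-s).
\]
Since $r_*/e<1.233$, the mean is less than $1.24<A/I$. We have constructed a locked state.

\subsection{Linear stability}

All threshold crossings are transversal, so the map over one cycle is smooth near this state. As usual
\cite{golomb,yoshioka}, its Jacobian is block triangular. By Eq.~(\ref{eq:rep}), a small gap inside
cluster $j$ is multiplied in one period by
\[
e^{-\Theta}\left(1+\frac1{A-I\cE_j}\right)<e^{-\Theta}\left(1+\frac1{A-I}\right)=1 .
\]
The remaining perturbations leave the clusters intact. Following Ref.~\cite{bc}, we describe them by
the shifts $\xi_j$ of the firing times.

Suppose that there is a multiplier $\mu$ with $|\mu|\ge1$. Its eigenvector, continued backwards in time,
is a bounded solution of the linearized map. The perturbation of the field is then the one generated
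by the shifts of all past spikes. We can choose the shifts so that $\xi_{j+K}=\mu\xi_j$ if $\mu\ne1$, and
$\xi_{j+K}=\xi_j+\nu$ if $\mu=1$. The sequence $\xi$ is not constant, for otherwise the eigenvector
would vanish.

Let $U(t)=\int_0^te^{t'-t}\alpha p(\alpha t')\,dt'$ and $V(t)=a-G\sum_{t_l<t}(M_l/N)\,U(t-t_l)$. The firing
condition is
\begin{equation}\label{eq:V}
V(t_{j+K})-1=e^{t_j-t_{j+K}}V(t_j),
\end{equation}
so $V(t_j)=a-I$ in any locked state. For $l<j$ define
\[
b_j=1-\cE_j,\qquad P_{jl}=m_l\,p\big(\alpha(t_j-t_l)\big),\qquad S_{jl}=\frac{GM_l}{NI}\,U(t_j-t_l).
\]
The $j$th row of $P$ has sum $\cE_j$, and each row of $S$ has sum 1. Since
$\dot U=\alpha p(\alpha t)-U$, the variation of $V(t_j)$ is $I[(b+P-S)\xi]_j$, where $b$ acts diagonally.
For $\mu\ne1$, the linearization of Eq.~(\ref{eq:V}) is thus
\begin{equation}\label{eq:lin}
(b+\zeta+P)\xi=w:=S\xi,\qquad
\zeta=\kappa\,\frac{1-z}{1-e^{-\Theta}z},\quad z=\frac1\mu,\quad \kappa=\frac1{I(e^\Theta-1)} .
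\end{equation}
Here $c\le\kappa\le C$, and ${\rm Re}\,\zeta\ge0$ because $|z|\le1$. The definition of $U$ also gives
\begin{equation}\label{eq:w}
d_j:=\frac{w_{j+1}-w_j}{1-e^{-\tau_j}}=\sum_{l\le j}W_{jl}\,\xi_l-w_j ,
\end{equation}
where $W_{jl}$ is the fraction of $F_j$ that is due to cluster $l$. For $l<j$ put $s=\alpha(t_j-t_l)$.
Both $P_{jl}$ and $W_{jl}$ are at most $Cm_l(1+s)e^{-s}$, while $m_l\le Cs$ and $s\ge u_*(j-l)$. Hence
\begin{equation}\label{eq:mom}
\sum_{l<j}(P_{jl}+W_{jl})(t_j-t_l)\le C/\alpha .
\end{equation}
So $P$ acts on the scale of the pulse--width, and $S$ on the scale of the period. We treat them in turn.

\subsection{Short wavelengths}

\begin{lemma}\label{lem:sw}
If a bounded sequence $X_j\ge0$, $j\le0$, satisfies $b_jX_j\le(PX)_j+f$ for all $j\le0$, then
$X_j\le Cf$.
\end{lemma}

\begin{proof}
Consider the two averages of the $X_l$, $l<j$, weighted by the contributions of the clusters to $\cE_j$
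and to $\cQ_j$. Let $v_j$ be the larger one. Then $X_j\le(\cE_jv_j+f)/b_j$. By Eq.~(\ref{eq:b}), the
share of the clusters $l<j$ in $\cE_{j+1}$, or in $\cQ_{j+1}$, is at most
\[
\frac{\cE_j/u_j+\cQ_j}{m_j}\le\frac{2\cE_j}{u_*r_*}\le\frac{\cE_j}3 .
\]
It follows that
\begin{equation}\label{eq:Gamma}
v_{j+1}\le\Gamma(\cE_j)\,v_j+Cf,\qquad
\Gamma(x):=\frac x{1-x}\max\left\{1,\frac{4-2x}3\right\}.
\end{equation}
The function $\Gamma$ is increasing, and $\Gamma(x)\le2x$ for $x\le1/2$. A single factor
$\Gamma(\cE_j)$ can be large, but we show that the preceding factor then compensates for it.

If $u_j\ge3.22$, then $\Gamma(\cE_{j+1})\le0.998$, because $f_+(3.22)<0.4983$. If $u_j<3.22$, we insert
$\cE(s)\ge(\cE_j+r_*s)e^{-s}$ into $\int_0^{u_j}\cE\le u_je^{u_j/\alpha}$ and obtain
\[
\cE_j\le f_-(u_j)+\cO(1/\alpha),\qquad
f_-(u):=\frac{H(u)}{1-e^{-u}}=\left(1-\frac u{e^u-1}\right)\left(\frac u{\Pi(u)}-r_*\right).
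\]
The function $f_-$ increases for $u>u_*$. We claim that
\begin{equation}\label{eq:pair}
\Gamma(f_-(u))\,\Gamma(f_+(u))<0.97\qquad\text{for }u_*<u\le3.22 .
\end{equation}
Let first $u=u_*+x\le2.8$. Since $H(u_*)=H'(u_*)=0$ and $H''\le r_*e^{-2}$, we have
$\Gamma(f_-)\le0.545x^2$. By Taylor's formula,
\[
\Gamma(f_+)=\frac{u^2}{e^u-1-u-u^2}\le\frac{u^2}{1.42x+2x^2+x^3}.
\]
The product of these two bounds increases with $x$ in this range, and is below $0.97$ at $u=2.8$. On
$[2.8,3.22]$ we use the monotonicity of $f_\pm$ and the following upper bounds:
\[
\begin{array}{c|cccc}
u&2.8&3&3.15&3.22\\ \hline
\Gamma(f_+(u))&1.64&1.28&1.08&\\
\Gamma(f_-(u))&&0.56&0.75&0.86
\end{array}
\]
The products $1.64\times0.56$, $1.28\times0.75$ and $1.08\times0.86$ are all below $0.97$. This proves
Eq.~(\ref{eq:pair}).

Since $u_j\ge u_*+c$, the corrections $\cO(1/\alpha)$ are uniformly small. Thus a factor
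$\Gamma(\cE_{j+1})>0.998$ is always preceded by a factor $\Gamma(\cE_j)\le0.87$, and their product is at
most $0.98$. These pairs are disjoint, and all factors are bounded by Eq.~(\ref{eq:b}). The product of
$n$ consecutive factors is therefore at most $C(0.998)^n$. Iterating Eq.~(\ref{eq:Gamma}) from $-\infty$
gives $v_j\le Cf$, and the lemma follows.
\end{proof}

\subsection{Long wavelengths}

Let $\mu\ne1$, and put $\|w\|=\sup_{j\le0}|w_j|$ and $\|d\|=\sup_{j<0}|d_j|$. Both are finite, and
$|w_j-w_l|\le(t_j-t_l)\|d\|$ for $l\le j\le0$. By Eq.~(\ref{eq:lin}), the sequence $X=\xi-w/(1+\zeta)$
satisfies
\[
[(b+\zeta+P)X]_j=\frac1{1+\zeta}\sum_{l<j}P_{jl}(w_j-w_l).
\]
Since $|b_j+\zeta|\ge b_j$, Lemma~\ref{lem:sw} and Eq.~(\ref{eq:mom}) give $|X_j|\le C\|d\|/\alpha$. In
particular $w$ is not identically zero. Equation~(\ref{eq:w}) becomes
\[
d_j=-\frac\zeta{1+\zeta}\,w_j+\cO(\|d\|/\alpha),
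\]
whence $\|d\|\le C|1-z|\,\|w\|$. Because $|w_{j-K}|\le|w_j|$, we may choose the origin of $j$ and the
normalization so that $w_0=\|w\|=1$. Then
\[
w_{j+1}=\Lambda_jw_j+\cO(|1-z|\tau_j/\alpha),\qquad
\Lambda_j=e^{-\tau_j}+\frac{1-e^{-\tau_j}}{1+\zeta},\qquad |\Lambda_j|\le1 .
\]
Iteration from $w_{-K}=z$ to $w_0=1$ yields
\begin{equation}\label{eq:chi}
|1-\chi(z)|\le C|1-z|/\alpha,\qquad \chi(z):=z\prod_{j=1}^K\Lambda_j .
\end{equation}
The function $(1+\zeta)^{-1}=(1-e^{-\Theta}z)/[1+\kappa-(e^{-\Theta}+\kappa)z]$ has nonnegative Taylor
coefficients with sum 1, and hence so does $\chi$. The coefficient of $z$ in $\chi$ is at least
$e^{-\Theta}$. Moreover $\chi'(1)\ge1$, and $\chi''(1)\le C$ because $\sum_j(1-e^{-\tau_j})\le\Theta$.
Taking the real part, and then expanding at $z=1$, we obtain for $|z|\le1$
\[
|1-\chi(z)|\ge\tfrac12e^{-\Theta}|1-z|^2,\qquad |1-\chi(z)|\ge|1-z|-C|1-z|^2 .
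\]
Together they give $|1-\chi(z)|\ge c|1-z|$, which contradicts Eq.~(\ref{eq:chi}) for large $\alpha$.

For $\mu=1$, Eq.~(\ref{eq:lin}) is replaced by $(b+P)\xi=w-\kappa'\nu$, with
$\kappa'=\kappa/(1-e^{-\Theta})$. The same argument, applied to $X=\xi-w+\kappa'\nu$, gives
$d_j=-\kappa'\nu\,[1+\cO(1/\alpha)]$. The sum of $(1-e^{-\tau_j})d_j$ over a period equals $\nu$. Hence
$\nu=0$, $d=0$ and $X=0$, so that $\xi$ is constant, again a contradiction. All multipliers lie inside
the unit circle, and Theorem~\ref{th:thr}(i) is proved.

\subsection{Phase diagram}

We now prove Theorem~\ref{th:thr}(ii). Fix $r<r_*$, and consider any locked state whose clusters have
size at most $\gamma N$. In each interval $\cE$ has mean 1 and is not constant. In any two consecutive
intervals it must therefore reach the value 1 from above, and at that instant $\cQ\le1$. It follows
that $F_j\le R(t_j^+)\le C(\gamma+1/\alpha)$ for all $j$. For $0\le t\le\tau_j$,
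\[
e^t[V(t_j+t)-(a-I)]=\int_0^te^{t'}[I-GE(t_j+t')]\,dt' ,
\]
and the right-hand side has modulus at most $GF_j$. The time average of $V$ is $a-G/\Theta$. Thus
$|\Phi(\Theta)-G/\Theta|\le C(\gamma+1/\alpha)$. For small fixed $\gamma$ and large $N$, this forces $\Theta$
to be close to $T$ and $I$ close to $G/T$. In particular $r/2\le m_j/M_j\le r'$, for a fixed $r'<r_*$.

Suppose that a cluster of size $M_0>L$ is followed by two single neurons, $M_1=M_2=1$. As we just saw,
$\cQ$ falls to 1 within intervals 0 and 1. One of them, say interval $i$, therefore has
$u_i\ge\frac12\ln m_0$. By Eq.~(\ref{eq:fplus}), $\cE_{i+1}$ and $\cQ_{i+1}$ are smaller than any given
$\varepsilon$ if $L$ is large. Cluster $i+1$ is a single neuron, and $\Pi(u)\le u/r_*$. Hence
\[
h_{i+1}(u)\ge u\left[1-\varepsilon-\frac{r'+\varepsilon}{r_*}-\frac C\alpha\right]>0
\qquad\text{for all }u>0 ,
\]
if $\varepsilon$ is small and $N$ large. This contradicts Eq.~(\ref{eq:h}).

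Encode a necklace by a binary word of length $N$, in which 1 marks the last neuron of each cluster. At
most $2^{(1-\gamma)N+1}$ necklaces have a cluster larger than $\gamma N$. The other realized necklaces
avoid the subword $0^L111$, so there are at most $2^{L+3}(2^{L+3}-1)^{N/(L+3)}$ of them. This completes
the proof.

The phase diagram of Ref.~\cite{zlpt} thus has a second line at constant $r$. The exponent
$\lambda_\pi$ computed there changes sign at the root $r\simeq2.68$ of $r^2\cosh r=\sinh^2r$, which lies
below $r_*$. For the value $a=1.3$ used in that diagram, our condition on the coupling holds for
$G\le0.68$. Theorem~\ref{th:thr}(i) also applies at fixed large $\alpha$ and $N\to\infty$. It then
provides attractors with any number $K<\alpha T/r_1$ of clusters, in agreement with the trend observed in
Ref.~\cite{vvres}.

\section{Vanishing pulse--width}

In this section $G>0$ is arbitrary, and $\beta=\alpha/N$ exceeds a large constant that depends only on
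$a$ and $G$. The index $n$ again counts single spikes.

\subsection{Short and long intervals}

We call interval $n$ \emph{short} if $u_n<1$, and \emph{long} otherwise. A \emph{block} is a maximal run
of spikes separated by short intervals.

\begin{lemma}\label{lem:dich}
(a) A block lasts at most $C/(\alpha\beta)$. In particular it contains at most $N$ spikes, and a short
interval has $y_n\le C/(N\beta^2)$.

(b) Let the long interval $n$ follow a block of $M$ spikes. Then $F_n\ge cM/N$, $u_n\ge cM\beta$ and
$y_{n+N}\ge cM/N$. Interval $n+N$ is also long, and $(E+Q)(t_{n+1}^-)\le\beta^{-2}$.
\end{lemma}

\begin{proof}
Let $n<n'$ and $u=\alpha(t_{n'}-t_n)$. Since the gaps are nonnegative, Eqs.~(\ref{eq:y}) and (\ref{eq:T})
show that the integral of $E$ from $t_n$ to $t_{n'}$ is at most $Cu/\alpha$. Later spikes only increase
$E$, so
\begin{equation}\label{eq:key}
(E+Q)(t_n^+)\,\Pi(u)\le Cu .
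\end{equation}
Now $Q(t_n^+)\ge\beta$, and $\Pi(u)\ge cu^2$ for $u\le2$. Hence $u\le2$ implies $u\le C/\beta$. Adding short
intervals one at a time gives (a).

In (b) we have $Q(t_n^+)\ge M\beta/2$. This gives the bound on $F_n$ and, by Eq.~(\ref{eq:key}), the bound
on $u_n$. By Eq.~(\ref{eq:Y}), $y_{n+N}\ge e^{-T_{\max}}\tau_n\ge cM/N$, which is too large for a short
interval. Finally, Eq.~(\ref{eq:key}) gives $(E+Q)(t_{n+1}^-)\le Cu_n(1+u_n)e^{-u_n}$.
\end{proof}

We call spike $n$ a \emph{leader} if $(E+Q)(t_n^-)\le1/\beta$ and interval $n+N-1$ is long. Every spike
that follows a long interval is a leader. If $n$ is a leader, the spikes $n,\dots,n+N-1$ form complete
blocks. Integrating the equation of one neuron over its cycle, and using Lemma~\ref{lem:dich}(b), we get
\[
Ae^{T_n}-a\ \ge\ G\sum_{l=n}^{n+N-1}F_l\ \ge\ c .
\]
Thus $T_n\ge T_0+c$. By Lemma~\ref{lem:dich}(a), the same holds, with a smaller $c$, for all spikes from
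the first leader on. By Eq.~(\ref{eq:rep}), there is then a constant $0<\delta\le A/(2G)$ such that
\begin{equation}\label{eq:shrink}
\bar E_n\le\delta\quad\Longrightarrow\quad y_{n+N}\le(1-c)\,y_n .
\end{equation}
We set $\delta'=A\delta/10$.

\begin{lemma}\label{lem:trap}
Let $n$ be a leader and $1\le j<N$. If $\alpha\beta\sum_{i=1}^ji\,y_{n+i-1}\le\delta'$, then these $j$
intervals are short in this and all later cycles, and their gaps shrink by a factor $1-c$ per cycle.
\end{lemma}

\begin{proof}
During the $i$th interval, $\dot E\le\alpha Q\le2i\alpha\beta$. As long as $E\le\delta$, Eq.~(\ref{eq:y}) shows
that this interval lasts at most $2y_{n+i-1}/A$. Hence $E\le1/\beta+4\delta'/A<\delta$ throughout the $j$
intervals, and they are short. Equation~(\ref{eq:shrink}) applies, and the hypothesis holds again at the
leader $n+N$.
\end{proof}

Long intervals stay long. Each residue class of $n$ modulo $N$ therefore consists eventually of long
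intervals only, or of short intervals only. We call a short class \emph{collapsing} if its gap tends to
zero, and \emph{critical} otherwise.

\begin{lemma}\label{lem:struct}
Suppose that no gap is zero. Then a critical interval is the last short interval of its block. If it
follows the $j$th spike of the block, then eventually
\begin{equation}\label{eq:k}
c\le k_n:=Gj\beta u_n/2\le A/2+C/\beta .
\end{equation}
\end{lemma}

\begin{proof}
Consider the first critical class of a block. The preceding gaps in the block tend to zero, and so do
their intervals, by Eq.~(\ref{eq:Y}). By Lemma~\ref{lem:trap}, eventually $j\alpha\beta y_n\ge\delta'/2$.
Since $y_n\le2A\tau_n$, this gives $k_n\ge c$.

For large $n$, the spikes up to $n$ and the initial field produce at time $t_n+s/\alpha$ the field
$j\beta p(s)+\cO(1/\beta)$. A neuron reaches threshold from below, so $GE(t_{n+1})\le A$. Since
$u_n\le C/\beta$, this gives the upper bound on $k_n$, and also $G\bar E_n=k_n+\cO(1/\beta)$.

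Suppose that the next class is short too. Since $p$ increases on $[0,1]$,
\[
G\bar E_{n+1}\ge2k_n-C/\beta\ge G\bar E_n+c .
\]
By Eq.~(\ref{eq:rep}), the ratio $Y_{n+1}/Y_n$ then grows by a factor at least $1+c$ in every cycle. This
is impossible, because $y_{n+1}\le1$ and $y_n$ is bounded away from zero.
\end{proof}

A \emph{pattern} is an assignment of the types long, collapsing and critical to the $N$ classes, with
at least one long class and with critical intervals placed as in Lemma~\ref{lem:struct}. We call an orbit
\emph{settled} with a given pattern if spike 0 is a leader and, for all $n\ge0$, interval $n$ is long or
short as prescribed and
\begin{itemize}
\item a long interval that follows $M$ spikes has $cM/N\le y_n\le CM/N$;
\item a collapsing interval has $u_n\le(N\beta)^{-2}$ (zero is allowed);
\item a critical interval satisfies Eq.~(\ref{eq:k}).
\end{itemize}
For a long interval, $F_n\le R(t_n^+)\le CM/N$. Equation~(\ref{eq:Y}) then gives
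$y_{n+N}\le(1-c)y_n+CM/N$, so the upper bound in the first condition is eventually reached and then
persists. We fix the constants in that condition with a factor 2 to spare. Every orbit without zero gaps
is settled after a finite number of spikes.

\subsection{Comparison of two orbits}

For a settled orbit, define the remainders $\rho_n$ by
\[
F_n=\frac MN\,e^{\rho_n}\ \ \text{(long)},\qquad G\bar E_n=\rho_n\ \ \text{(collapsing)},\qquad
G\bar E_n=k_n+\rho_n\ \ \text{(critical)} .
\]
We write $\Delta$ for the difference between two settled orbits with the same pattern, and put
\[
\xi_n=\Delta t_n,\qquad \eta_n=\Delta\ln Y_n,\qquad \omega_n=\Delta\ln\tau_n,\qquad
\Omega_n=\max_{0\le l\le n}2^{-(n-l)/N}|\omega_l| .
\]
Let $d_0$ be the distance between the two initial states plus the sum of their initial collapsing gaps.
Constants $C'$ may depend on $N$ and $\alpha$.

\begin{lemma}\label{lem:comp}
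We have $|\rho_n|\le C/\beta$. Moreover:

(a) if no gap is zero and the fields at spike 0 agree, then $|\Delta\rho_n|\le C\Omega_n/\beta$;

(b) if there is no critical class, then $|\Delta\rho_n|\le C\Omega_n/\beta+C'd_0(1-c)^{n/N}$ for long $n$,
where the maximum in $\Omega_n$ is taken over long intervals only.
\end{lemma}

\begin{proof}
The remainder $\rho_n$ is an explicit function of $u_0,\dots,u_n$ and of the initial field. Interpolate
all $\ln u_l$ linearly between the two orbits. The bounds on the individual $u_l$ persist along the path.
Let $s/\alpha$ be the time from spike $m$ to a point at a fixed fraction of interval $n$. Any $N$
consecutive intervals include a long one, so $(n-m)/N\le1+s/(c\beta)$. The derivative of $s$ along the
path is thus at most $2se^{s/4}\Omega_n$ in modulus. Call a term \emph{negligible} if it is $\cO(1/\beta)$
and its derivative is $\cO(\Omega_n/\beta)$.

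Consider the spikes that are separated from the chosen point by a complete long interval. By
Lemma~\ref{lem:dich}(b), the $i$th most recent of them has $s\ge c\beta i$. Since
$\beta\sum_{i\ge1}e^{-c\beta i/2}\le C/\beta$, their total contribution to $E$ and to $NR$ is negligible. So
is the contribution of the initial field, which has $E+Q\le1/\beta$.

If $n$ is long, these terms make up all of $Ne^{\tau_n}R(t_{n+1}^-)$. Each of the $M$ spikes of the current
block has $s\le C/\beta$ at $t_n$, and adds 1 plus a negligible term to $NR(t_n^+)$. By Eq.~(\ref{eq:R}),
$\rho_n$ is negligible.

If $n$ is short, $\bar E_n$ is the average of $E(t_n+v\tau_n)$ over $v\in[0,1]$, with a density equal to 1
plus a negligible term. The $j$ spikes of the current block contribute $\beta\sum_mp(s_m+vu_n)$, where
$s_m\le1/(N\beta^2)$. Since $p(s)=s+\cO(s^2)$, $p'(s)=1+\cO(s)$ and $j\beta u_n\le C$, this is
$j\beta vu_n$ plus a negligible term. For a collapsing interval, $j\beta u_n$ is itself negligible. This
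proves the bound on $\rho_n$, and (a).

By Eq.~(\ref{eq:shrink}), collapsing intervals now satisfy $u_l\le C'd_0(1-c)^{l/N}$. The estimates above
also show that, for long $n$, the derivative of $\rho_n$ with respect to $u_l$ is at most
$C'2^{-(n-l)/N}$. The same holds for the initial field, with $l=0$. For (b), first set all collapsing
intervals to zero and make the initial fields equal. This changes $\rho_n$ by at most
$C'd_0(1-c)^{n/N}$. Then interpolate the long intervals as before.
\end{proof}

The difference of the logarithm of a sum of positive terms is a convex combination of the differences of
their logarithms. With two terms, the weight of a term lies between its shares of the sum in the two
orbits. For a long interval, Eqs.~(\ref{eq:Y}) and (\ref{eq:y}) therefore give
\begin{equation}\label{eq:long}
\eta_{n+N}=(1-\theta_n)\eta_n+\theta_n(\xi_n+\Delta\rho_n),\quad c\le\theta_n\le1-c,\qquad
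|\omega_n|\le|\eta_n-\xi_n|+|\Delta\rho_n| .
\end{equation}

\subsection{Critical intervals}

Orbits with a critical class are exceptional. We show this by a weighted-norm argument of the
Lyapunov--Perron type, in which the critical gaps are estimated backwards in time.

\begin{lemma}\label{lem:null}
Almost every orbit has no zero gap and no critical class.
\end{lemma}

\begin{proof}
Fix a pattern with a critical class. Consider two settled orbits with this pattern and positive gaps.
Suppose that they have the same field at spike 0, and the same $Y_n$ for all noncritical $n<N$. We claim
that they coincide.

For a short interval, Eq.~(\ref{eq:rep}) gives $Y_n/\sigma_n=(e^{\tau_n}-1)(A-G\bar E_n)$ and
$Y_{n+N}/\sigma_n=(e^{\tau_n}-1)(a-G\bar E_n)$. By Lemma~\ref{lem:comp}(a),
\begin{equation}\label{eq:short}
\eta_n-\xi_n=\phi_n\omega_n+\cO(\Omega_n/\beta),\qquad
\eta_{n+N}-\xi_n=\psi_n\omega_n+\cO(\Omega_n/\beta).
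\end{equation}
For a collapsing interval, $\phi_n=\psi_n=1$. For a critical one, $\phi_n$ and $\psi_n$ are the averages, with
respect to $d\ln k$ and between the two values of $k_n$, of
\[
\phi=\frac{A-2k}{A-k}\qquad\text{and}\qquad\psi=\frac{a-2k}{a-k}=\phi+\frac k{(A-k)(a-k)} .
\]
By Eq.~(\ref{eq:k}), $c\le\psi_n\le1$ and $-C/\beta\le\phi_n\le\psi_n-c$. There is thus a constant
$\lambda\in(1,2)$, depending only on $a$ and $G$, such that $|\phi_n|\le\lambda^{-2}\psi_n$ for all critical $n$.

Use the norm $\|v\|=\sup_{n\ge0}\lambda^{-n/N}|v_n|$. Let $B=\|\eta\|$, and let $B_{\rm l}$, $B_{\rm co}$ and
$B_{\rm cr}$ be the same supremum restricted to long, collapsing and critical indices. The ratios
$Y_{n+N}/Y_n$ and $\tau_n/y_n$ are bounded above and away from zero. Hence $\eta$, $\xi$ and $\omega$ grow at
most linearly, and their norms are finite. Short gaps make up a fraction at most $C/\beta^2$ of the sum
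$\sigma_n$ in Eq.~(\ref{eq:Y}), so
\[
\|\xi\|\le\lambda B_{\rm l}+CB/\beta .
\]
Equations~(\ref{eq:long}) and (\ref{eq:short}) give $\|\omega\|\le CB+C\|\omega\|/\beta$, so that
$\|\Omega\|\le\|\omega\|\le CB$. The noncritical $\eta_n$ vanish for $n<N$. The same equations then yield
\begin{align*}
B_{\rm l}&\le[1-c(1-\lambda^{-1})]\,B_{\rm l}+CB/\beta,\\
B_{\rm co}&\le\lambda^{-1}B_{\rm co}+CB/\beta,\\
B_{\rm cr}&\le\lambda^{-1}B_{\rm cr}+2\|\xi\|+CB/\beta .
\end{align*}
In the last line we used $|\eta_n|\le\lambda^{-2}|\eta_{n+N}|+2|\xi_n|+C\Omega_n/\beta$. Therefore
$B\le CB/\beta$, so $B=0$ and the claim follows.

Consider the set of $(Y_0,\dots,Y_{N-1},E,Q)$ that generate a settled orbit with this pattern and positive
gaps. It is a Borel set, and it contains at most one point for each value of the field and of the
noncritical coordinates. By Fubini's theorem it is null. It is invariant under a common rescaling of the
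$Y_n$, which is a time shift. It therefore defines a null subset of each threshold hyperplane
$\{x_i=1\}$. We add to it the null set where two potentials coincide or one potential is zero.

It remains to go back to the initial time. The smooth flow between spikes sweeps a null subset of a
threshold hyperplane into a null subset of phase space. This set is a union of trajectories. It meets
each reset hyperplane $\{x_k=0\}$ in a null set, because the flow is transversal to that hyperplane except
where $GE=a$. A reset is a translation. By induction, the initial conditions that reach the exceptional
set after any given number of spikes form a null set. The union over this number and over the patterns
is null.
\end{proof}

\subsection{Convergence}

\begin{lemma}\label{lem:contr}
For two settled orbits with the same pattern and no critical class, the states at spike $n$ differ by at
most $C'd_0(1-c)^{n/N}$.
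\end{lemma}

\begin{proof}
This is Doeblin's contraction argument, with an error term. In this proof all indices other than $iN$
are long. Let $\sigma_n'$ be the sum of the long terms in $\sigma_n$. We replace $\xi_n$ by
$\Delta\ln\sigma'_n$ and add $\ln(\sigma_n/\sigma_n')$ to $\rho_n$. Both changes are at most
$C'd_0(1-c)^{n/N}$. Lemma~\ref{lem:comp}(b) and the first relation in Eq.~(\ref{eq:long}) remain valid.

In the cycle $iN\le n<(i+1)N$, let $\eta^+$ and $\eta^-$ be the largest and smallest $\eta_n$. Let $\xi^+$ be
the largest $\xi_n$, and put $D_i=\eta^+-\eta^-$ and $\varepsilon_i=\max|\Delta\rho_n|$. We have
$\eta^-\le\xi_{iN}\le\eta^+$. By Eq.~(\ref{eq:Y}),
\[
\sigma'_n=\sigma'_{iN}+\frac1A\sum_{iN\le l<n}\Big(Y_l+\frac{GM_l}N\,e^{\rho_l}\sigma'_l\Big),
\]
where $M_l$ is the size of the block before interval $l$. By Eq.~(\ref{eq:T}), the first term is at least a
fraction $c$ of the total. Hence $\xi^+\le c\,\xi_{iN}+(1-c)\max\{\eta^+,\xi^++\varepsilon_i\}$, and so
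\[
\xi^+\le\eta^+-c(\eta^+-\xi_{iN})+C\varepsilon_i .
\]
The symmetric bound holds for the smallest $\xi_n$. Equation~(\ref{eq:long}) now gives
$|\omega_n|\le D_i+C\varepsilon_i+C'd_0(1-c)^i$. Together with Lemma~\ref{lem:comp}(b), we obtain
\[
D_{i+1}\le(1-c)D_i+C\varepsilon_i,\qquad
\varepsilon_i\le\frac C\beta\max_{i'\le i}2^{i'-i}(D_{i'}+\varepsilon_{i'})+C'd_0(1-c)^i .
\]
Fix $\gamma$ with $\max\{1-c,1/2\}<\gamma<1$. Let $D^*$ and $\varepsilon^*$ be the maxima of $\gamma^{-i}D_i$ and
$\gamma^{-i}\varepsilon_i$ over $0\le i\le i_1$. Then $D^*\le D_0+C\varepsilon^*$ and
$\varepsilon^*\le C(D^*+\varepsilon^*)/\beta+C'd_0$. For large $\beta$ both are at most $C'd_0$, for every $i_1$.
This bounds the differences of the gaps and of the intervals. The bound for the fields follows, because
they depend on past intervals with exponentially decaying weights.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:global}]
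Take a settled orbit without critical classes, and compare it with its own shift by $N$ spikes. By
Lemma~\ref{lem:contr}, its states converge to an $N$-periodic sequence, by a factor $1-c$ per cycle. The
collapsing gaps vanish in the limit.

The limit satisfies Eqs.~(\ref{eq:y}) and (\ref{eq:Y}). For a long interval, the right-hand side of
Eq.~(\ref{eq:y}) is below $y_n$ up to a time $cM/N$. After that time $E\le\delta$, so it increases
strictly. The solution $\tau_n$ is thus unique and depends continuously on the state. Hence the limit is a
locked state, whose clusters are the blocks. By Lemma~\ref{lem:contr}, it is the only settled locked state
with this pattern. By Lemmas~\ref{lem:dich} and \ref{lem:trap}, every orbit that starts sufficiently close
to it is settled with the same pattern. Lemma~\ref{lem:contr} then shows that the state is attracting.
Together with Lemma~\ref{lem:null}, this proves (ii).

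Given a necklace, start from zero field, with $Y_n=M_j/N$ for the interval that follows the $j$th cluster
and $Y_n=0$ otherwise. The positive gaps have $y_n\ge e^{-T_{\max}}/N$, so their intervals are long. The
orbit becomes settled, and converges to an attracting state with the given necklace. Any attracting state
has a basin of positive measure, so by (ii) it is one of those just constructed. Finally, the state with
necklace $(1,\dots,1)$ coincides with its shift by one spike, by uniqueness. Its intervals are therefore
equal, and it is the splay state.
\end{proof}

\subsection{Basin of the splay state}

\begin{proof}[Proof of Theorem~\ref{th:basin}]
The initial potentials divide $[0,1]$ into segments of lengths $\ell_0,\dots,\ell_N$, counted from the top.
Then $Y_n=\ell_{n+1}$ for $0\le n\le N-2$, and $Y_{N-1}\ge\ell_0+\ell_N$. In the first cycle,
$cY_n\le y_n\le Y_n$. By Lemma~\ref{lem:dich}(a), there is $\ell=C/(N\beta^2)$ such that interval $n$ of this
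cycle is long whenever $Y_n\ge\ell$.

If all $N$ intervals are long, the orbit converges to the splay state. The numbers
$\ell_1,\dots,\ell_{N-1},\ell_0+\ell_N$ are the arcs between $N$ uniform points on a circle of length 1. They
all exceed $\ell$ with probability $(1-N\ell)^{N-1}\ge e^{-CN/\beta^2}$. Since $N/\beta^2=N^3/\alpha^2$, this is
the lower bound.

Conversely, suppose that $\ell_{2i-1}\ge\ell$ and $\ell_{2i}\le\delta'/(N\beta^2)$ for some $1\le i\le(N-1)/2$. By
Lemma~\ref{lem:trap} the second of these gaps tends to zero, so the splay state is not reached. Write
$\ell_m=Z_m/\sum_{m'}Z_{m'}$, with independent exponential variables $Z_m$ of mean 1. Outside an event of
probability $Ce^{-cN}$, the sum lies between $N/2$ and $4N$. It is then sufficient that $Z_{2i-1}\ge1$ and
$Z_{2i}\le\delta'/(2\beta^2)$. These events are independent for different $i$, and each has probability at
least $c/\beta^2$. Hence
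\[
P\le Ce^{-cN}+(1-c/\beta^2)^{\lfloor(N-1)/2\rfloor}\le Ce^{-cN/\beta^2}.\qedhere
\]
\end{proof}

\section{Conclusions and perspectives}

The ratio $r$, introduced in Ref.~\cite{zlpt} for the linear stability of one solution, also organizes the
nonlinear dynamics of the inhibitory LIF network. For $r\ge r_0$, almost every orbit ends with each gap
either open or closed. Every choice with at least one open gap occurs, and determines the attractor.
Although its neurons and synapses are all identical, the network can thus hold about $N-\log_2N$ bits in
its collective signal. The splay state is stable throughout this regime, but uniformly random potentials
reach it only with vanishing probability when $\alpha\ll N^{3/2}$.

Some questions remain open. We have not computed $r_0$, and our estimates are not uniform in $a$ and $G$.
For moderate inhibition it is natural to ask whether, in large networks, global convergence holds down
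to $r_*$. Below $r_*$, it is not known whether typical orbits always lock, or how many clusters they
select. Finally, the proofs use the linearity of the force field and the shape of the pulse. The
definition $r_*=\min_uu/\Pi(u)$ makes sense for any pulse that rises from zero, and it would be
interesting to know how generally it marks the threshold for the coexistence of all cluster states.

\end{document}
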